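# Exact Error Constants for Coefficient Regularization under Strongly Mixing Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** ***We study least squares coefficient regularization when the strong mixing coefficients satisfy $\alpha_l\le al^{-t}$ with $t>1$. The worst-case mean square error over all such samples is expanded, with leading constant one, as the approximation error plus an explicit Lorentz norm. For regularly varying spectra this gives the exact asymptotic risk of the algorithm, including its saturation at index 2. We also prove a Pinsker theorem for this setting: the minimax risk is found with its exact constant, and finite affine combinations of coefficient regularized estimators approach that constant. The main tool is a variance inequality for strongly mixing Hilbert-valued sums with the best possible constant $(1+t)^{1/t}$.***

**Keywords:** Coefficient regularization. Strong mixing. Integral operator. Exact minimax constant.

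## 1. Introduction and Main Results

Error bounds in learning theory usually contain unspecified constants. They cannot rank two algorithms that have the same rate, and they do not say exactly what dependence between samples costs. This paper computes that cost for coefficient regularization.

Let $X$ be a compact metric space and $\rho$ a distribution on $Z=X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=E(y\mid x)$. Let $K$ be a Mercer kernel, scaled so that $K(x,x)\le1$, with reproducing kernel Hilbert space $H_K$ and $K_x=K(x,\cdot)$. Tikhonov regularization [2] penalizes the norm in $H_K$. The scheme of Wu and Zhou [3] penalizes the coefficients instead:

$$f_{\mathbf z,\lambda}=\sum_{j=1}^m\hat c_jK_{x_j},\qquad \hat c=\arg\min_{c\in\mathbb R^m}\frac1m\sum_{i}\Big(y_i-\sum_jc_jK(x_j,x_i)\Big)^2+\lambda m\sum_jc_j^2. \tag{1.1}$$

The normalization is that of [1, Lemma 2]. Throughout, $\mu=\sqrt\lambda$.

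The strong mixing coefficients of the samples $z_i=(x_i,y_i)$ are

$$\alpha_l=\sup\{|P(A\cap B)-P(A)P(B)|:\ k\ge1,\ A\in\sigma(z_i,i\le k),\ B\in\sigma(z_i,i\ge k+l)\}.$$

Fix $a>0$ and $t>1$. Let $\mathcal M(\rho)$ be the set of sequences in which every $z_i$ has law $\rho$ and $\alpha_l\le a_l:=al^{-t}$. With the integral operator $L_Kf=\int K_xf(x)\,d\rho_X$, we assume

$$|y|\le M,\qquad f_\rho=L_K^rg,\qquad \|g\|_{\rho_X}\le R,\qquad r>0. \tag{1.2}$$

For these samples, Theorem 1 of Luo and Chang [1] gives the rate $m^{-r/2}\log m$ for $r\le\frac12$, $m^{-r/(2r+1)}\log m$ for $\frac12<r\le2$, and $m^{-2/5}\log m$ for $r>2$. Related bounds appear in [4, 5]. Sun and Lin [6] brought the effective dimension into the analysis of Tikhonov regularization under strong mixing. Deb and Mukherjee [7] described a trade-off between complexity and $\beta$-mixing. For independent samples, Guo and Shi [8] obtained optimal rates for coefficient regularization.

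All these results hold up to constant factors. Exact constants go back to Pinsker [9], and exact error curves of spectral algorithms with independent samples are given in [10]. We know of no exact minimax constant for a class of strongly mixing samples in which dependence changes the rate.

Our constants come from the functions

$$\Lambda(u)=\Big(\frac{(1+t)a}{u}\Big)^{1/t},\qquad \Phi(u)=\int_0^u\Lambda=\frac{t}{t-1}\,u\Lambda(u).$$

For $G\ge0$ on $Z$, let $Q_G(u)=\inf\{b\ge0:\rho(G>b)\le u\}$ and

$$\|G\|_*=\int_0^1\Lambda(u)Q_G(u)\,du=\int_0^\infty\Phi(\rho(G>b))\,db.$$

This is a Lorentz norm, so it is monotone and subadditive. Since $\Lambda$ decreases and $\Phi$ is concave,

$$\Lambda(1)\int G\,d\rho\le\|G\|_*,\qquad \|G\|_*\le b\,\Phi\Big(\frac1b\int G\,d\rho\Big)\ \text{ if }G\le b. \tag{1.3}$$

Define

$$f_\lambda=(L_K^2+\lambda)^{-1}L_K^2f_\rho,\qquad \xi_\lambda(z)=(y-f_\rho(x))(L_K^2+\lambda)^{-1}L_KK_x,$$

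$$G_\lambda(z)=\|\xi_\lambda(z)\|_{\rho_X}^2,\qquad \ell(x)=\langle(L_K+\mu)^{-1}K_x,K_x\rangle_K\le1/\mu.$$

**Theorem 1.** *Assume (1.2). Let $0<\kappa<t/(t+1)$ and $m^{-\kappa}\le\mu\le1$. There is $c=c(t,\kappa)>0$ such that, with*

$$\mathcal E=\|f_\lambda-f_\rho\|_{\rho_X}^2+\frac{\|G_\lambda\|_*}{m},\qquad \mathcal R=\mu^c\Big(\mu^{2r}+\frac{\|\ell\|_*+\mu^{-1/t}}m\Big),$$

*we have for every $\delta\in(0,1)$*

$$\Big|\sup_{\mathcal M(\rho)}E\|f_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}^2-\mathcal E\Big|\le\delta\mathcal E+C_\delta\Big(\frac1m\int G_\lambda\,d\rho+\mathcal R\Big). \tag{1.4}$$

*Here $C_\delta$ depends only on $\delta,a,t,\kappa,r,M,R$. The same holds if the supremum is restricted to strictly stationary sequences.*

The term $m^{-1}\int G_\lambda\,d\rho$ is the variance for independent samples. Thus, up to $\mathcal R$, the theorem identifies the leading constant whenever dependence can increase the order of the variance.

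Using only $\ell\le1/\mu$ and $G_\lambda\le4M^2/\mu$, it bounds the mean square error by $C(\mu^{2\min(r,2)}+(m\mu)^{-1})$. This gives the rate $m^{-r/(2r+1)}$ for $1/(2t)<r\le2$, and $m^{-r\kappa}$ for smaller $r$. So the logarithm in [1] disappears, and the exponent improves for every $r<\frac12$.

The main consequence is Theorem 2 in Section 4. Suppose the noise is bounded by $\sigma$, and $L_K$ has asymptotically $n_0\tau^{-s}$ eigenvalues above $\tau$. If $2r+s(1-1/t)>1$, which includes every $r\ge\frac12$, then the minimax risk is

$$(1+o(1))\,P_*\,R^{2(1-\vartheta)}\Big(\frac{\sigma^2\Phi(sn_0)}m\Big)^{\vartheta},\qquad \vartheta=\frac{2r}{2r+s+(1-s)/t},$$

with an explicit constant $P_*=P_*(r,s,t)$. Theorem 2 also gives the exact constant of (1.1) itself. The case $t\le1$ of [1] is not treated here.

Below, $C$ denotes constants that depend only on the fixed parameters, and $c$ is decreased finitely many times. We put $c_0=1-\kappa(1+1/t)>0$, so that $m\mu^{1+1/t}\ge m^{c_0}$. Note also that $m^{-c}\le\mu^c$.

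## 2. Estimation of the Approximation Error

Let $(\tau_j,\varphi_j)$ be the eigenpairs of $L_K$ with $\tau_j>0$, the $\varphi_j$ being orthonormal in $L^2_{\rho_X}$. Then $\sum_j\tau_j\varphi_j(x)^2\le1$. For a bounded function $h$, the spectral theorem gives

$$\|h(L_K/\mu)f_\rho-f_\rho\|_{\rho_X}^2\le B(h)R^2\mu^{2r},\qquad B(h)=\sup_{v>0}v^{2r}(1-h(v))^2. \tag{2.1}$$

The function $f_\lambda$ corresponds to $h_0(v)=v^2/(1+v^2)$. For $r\le2$ we have $B(h_0)=(r/2)^r(1-r/2)^{2-r}$, with $0^0=1$.

As in [10], we use a complex regularization parameter. Put

$$F=(L_K+\mathrm i\mu)^{-1}L_Kf_\rho,\qquad d=f_\rho-F.$$

Then $f_\lambda=\operatorname{Re}F$.

**Lemma 1.** *Almost everywhere, $|d|\le C\mu^{\min(r,1)-1/2}$. Moreover $m^{-1}\||d|^2\ell\|_*\le C\mathcal R$.*

**Proof.** First let $r\le1$. From $d=\mathrm i\mu(L_K+\mathrm i\mu)^{-1}L_K^rg$ we get $\|d\|_{\rho_X}\le R\mu^r$. If $r\ge\frac12$, then $|d|\le\|d\|_K\le R\mu^{r-1/2}$. If $r<\frac12$, then $|d|\le M+\|F\|_K\le M+R\mu^{r-1/2}$. By (1.3), $\||d|^2\|_*\le C\mu^{2r-1/t}$. Hence

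$$m^{-1}\||d|^2\ell\|_*\le C\mu^{2r}(m\mu^{1+1/t})^{-1}\le Cm^{-c_0}\mu^{2r}.$$

If $r>1$, then (1.2) also holds with exponent 1. So $|d|^2\le C\mu$ and $\||d|^2\ell\|_*\le C\mu\|\ell\|_*$. ∎

## 3. Estimates of the Sample Error

We use Rio's covariance inequality [11] in its Hilbert space form [12]. Let $U,V$ be square integrable vectors in a separable real Hilbert space, measurable for two $\sigma$-fields with mixing coefficient $\alpha$. Then

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le18\int_0^\alpha Q_{\|U\|}(u)\,Q_{\|V\|}(u)\,du. \tag{3.1}$$

Complex spaces are regarded as real ones.

Summing (3.1) over lags gives the next lemma with 36 in place of the factor $(1+t)^{1/t}$ in $\Lambda$. To reach the exact factor we use a further constraint: visits to a rare set at times $i+k$ and $i+k-q$ are $q$ apart from each other.

**Lemma 2.** *Let $\xi$ be a bounded Hilbert-valued function with $\int\xi\,d\rho=0$, and let $G=\|\xi\|^2$. For any sequence in $\mathcal M(\rho)$, any $n$ consecutive indices and any $\delta>0$,*

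$$\frac1nE\Big\|\sum_i\xi(z_i)\Big\|^2\le(1+\delta)\|G\|_*+C_\delta\int G\,d\rho.$$

**Proof.** Fix $D\ge1$ and put $Q=Q_G^{1/2}$. Let $A_k=\{\|\xi\|>Q(Da_k)\}$, so that $\rho(A_k)\le Da_k$.

For $|i-j|=k\ge1$, split $\xi=\xi1_{A_k}+\xi1_{A_k^c}$. Apply (3.1) to the covariances that involve the second part. In the remaining covariance, drop the term $-\|\int_{A_k}\xi\,d\rho\|^2$. This gives

$$E\langle\xi(z_i),\xi(z_j)\rangle\le E\Big[\frac{G(z_i)+G(z_j)}2\,1_{A_k}(z_i)1_{A_k}(z_j)\Big]+36\,Q(Da_k)\int_0^{a_k}Q.$$

At most $(Da/u)^{1/t}$ indices $k$ satisfy $Da_k>u$. Therefore

$$\sum_kDa_kQ^2(Da_k)\le\sum_k\int_0^{Da_k}Q^2\le D^{1/t}\|G\|_*,$$

and likewise $\sum_k\int_0^{a_k}Q^2\le\|G\|_*$. The Cauchy–Schwarz inequality now yields

$$E\Big\|\sum_i\xi(z_i)\Big\|^2\le\sum_iE[G(z_i)n_i]+72nD^{-(t-1)/(2t)}\|G\|_*. \tag{3.2}$$

Here $n_i=1+\sum_{k\ne0}1_{A_{|k|}}(z_i)I_k$, where $I_k=1_{A_{|k|}}(z_{i+k})$, and $I_k=0$ if $i+k$ is out of range.

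Let $q\ge1$ be an integer. Since $I_k+I_{k-q}\le1+I_kI_{k-q}$,

$$n_i\le q+Y,\qquad Y=\sum_{k=1}^{q-1}I_kI_{k-q}+\sum_{|k|\ge q}1_{A_{|k|}}(z_i)I_k\ge0.$$

By the definition of the mixing coefficients,

$$EY\le qa_q+D^2\sum_{k=1}^{q-1}a_ka_{q-k}+2\sum_{k\ge q}(a_k+D^2a_k^2)\le\frac{t+1}{t-1}\,aq^{1-t}+CD^2a_q.$$

For an event $A$ of probability $u>0$, choose $q=\lceil\Lambda(u)\rceil$. As $a\Lambda(u)^{-t}=u/(1+t)$,

$$E[1_An_i]\le qu+EY\le u\Lambda(u)+\frac{u\Lambda(u)}{t-1}+CD^2u=\Phi(u)+CD^2u.$$

Take $A=\{G(z_i)>b\}$ and integrate over $b$. We obtain $E[G(z_i)n_i]\le\|G\|_*+CD^2\int G\,d\rho$. Insert this in (3.2) and take $D$ large. ∎

By (1.3), the left side in Lemma 2 is also at most $C\|G\|_*$. Again by (1.3), centering a function $\xi$ multiplies $\|\|\xi\|^2\|_*$ by at most a constant.

Chains that repeat rare values were used in [13] to show that quantile conditions of this type cannot be weakened. The following version loses no constant.

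Let $\nu$ be a measure on pairs $(z,L)\in Z\times\mathbb N$, with total mass $|\nu|\le\frac12$ and first marginal $\nu_Z$. Independently at each $i\in\mathbb Z$, draw a *mark* $\omega_i$ from the subprobability measure $L^{-1}\nu$. With the remaining probability, set $\omega_i=\emptyset$. A mark $(z,L)$ at time $i$ *covers* the times $i,\dots,i+L-1$.

Let $z_j$ be the value $z$ of the latest mark covering $j$. If there is none, draw $z_j$ independently from a *filler* law $\rho_0$.

**Lemma 3.** *This sequence is strictly stationary. Its marginal is $\nu'+(1-|\nu'|)\rho_0$, where $\nu'$ does not depend on $\rho_0$ and $(1-|\nu|)\nu_Z\le\nu'\le\nu_Z$. It satisfies $\alpha_k\le a_k$ for all $k$, provided that*

$$\nu(L>q)\le(1+t)aq^{-t}\quad\text{for all real }q\ge1. \tag{3.3}$$

**Proof.** The marks covering $j$ have mean measure $\nu$. Each is hidden only if a later mark covers $j$. That event is independent of the given mark and has probability at most $|\nu|$. This gives the marginal.

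Now recompute $(z_j)_{j\ge k}$ after erasing all marks at times $\le0$. The result is independent of $(z_j)_{j\le0}$. It differs from the original only if an erased mark covers $k$. Hence

$$\alpha_k\le\int(1-k/L)_+\,d\nu=\int_k^\infty kq^{-2}\nu(L>q)\,dq\le ak^{-t}.\qquad∎$$

**Lemma 4.** *For $\xi$ and $G$ as in Lemma 2 and $0<\delta\le\frac12$, some strictly stationary sequence in $\mathcal M(\rho)$ satisfies*

$$\frac1mE\Big\|\sum_{i=1}^m\xi(z_i)\Big\|^2\ge(1-\delta)^5\|G\|_*-C_\delta\Big(\int G\,d\rho+m^{1-t}\|G\|_\infty\Big).$$

**Proof.** Couple $z\sim\rho$ with a uniform $u\in(0,1)$ so that $G(z)=Q_G(u)$. Fix $u_0\in(0,\delta]$ with $\Lambda(u_0)\ge1$, and define $u_1$ by $\Lambda(u_1)=\delta m$. Let $\nu$ be the law of $(z,\lfloor\Lambda(u)\rfloor)$ restricted to $u_1<u\le u_0$. Then (3.3) holds, and the filler $\rho_0=(\rho-\nu')/(1-|\nu'|)$ makes the marginal equal to $\rho$. Moreover $\int L\,d\nu\le\Phi(1)$, and

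$$\int LG\,d\nu\ge\|G\|_*-(\Lambda(u_0)+1)\int G\,d\rho-\Phi(u_1)\|G\|_\infty,\qquad\Phi(u_1)\le C_\delta m^{1-t}. \tag{3.4}$$

Write $S$ for the sum and $e=\int\|\xi\|\,d\rho$. The marks are independent, so $E\|S\|^2\ge\sum_i\operatorname{Var}E(S\mid\omega_i)$.

Let $1\le i\le m-\lfloor\delta m\rfloor$. Changing $\omega_i$ from $\emptyset$ to $(z,L)$ replaces each of $L$ summands by $\xi(z)$ with probability at least $1-\delta$. Given $\omega_i=\emptyset$, each old summand has expected norm at most $2e$. Thus

$$\|E(S\mid\omega_i=(z,L))-E(S\mid\omega_i=\emptyset)\|\ge L\big((1-\delta)\|\xi(z)\|-2e\big).$$

The variance is half the mean squared distance between two independent copies, and $P(\omega_i=\emptyset)\ge1-\delta$. Therefore

$$\operatorname{Var}E(S\mid\omega_i)\ge(1-\delta)\int L\big((1-\delta)\|\xi\|-2e\big)_+^2d\nu\ge(1-\delta)^4\int LG\,d\nu-\frac{4\Phi(1)e^2}\delta.$$

Sum over $i$, and use (3.4) and $e^2\le\int G\,d\rho$. ∎

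It remains to show that $f_{\mathbf z,\lambda}$ is close to a linear statistic in mean square. Let $T$ be $L_K$ acting on $H_K$. Put $\Sigma=T+\mu$ and $\phi(x)=\Sigma^{-1/2}K_x$. Then $\|\phi\|_K^2=\ell$ and $E\,\phi\otimes\phi\preceq I$.

**Lemma 5.** *For $n$ consecutive indices, let $\Delta=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i)-E\,\phi\otimes\phi$. For $0<\varepsilon\le1$,*

$$E\|\Delta\|\le C\Big(\varepsilon+\frac{1+\log n}{n(\varepsilon\mu)^{1+1/t}}\Big).$$

**Proof.** We adapt the trace exponential method of [14]. By monotone convergence it suffices to treat finite-dimensional compressions. Split the indices into residue classes modulo $q=\lceil(\varepsilon\mu)^{-1/t}\rceil$, so that $\alpha_q\le a\varepsilon\mu$.

Along one class, and for one choice of sign, let $S_j$ be the partial sums of

$$X_j=\pm\tfrac12\varepsilon\mu\,\big(\phi(x_j)\otimes\phi(x_j)-E\,\phi\otimes\phi\big).$$

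In trace norm, $\|X_j\|_1\le\varepsilon$ and $\|e^{X_j}-I\|_1\le2\varepsilon$. Also $0\preceq Ee^{X_j}-I\preceq EX_j^2\preceq\varepsilon^2\mu I$.

Put $\Theta_j=2n+\operatorname{tr}(e^{S_j}-I)$. Since $\|S_j\|_1\le n$, we have $\Theta_j\ge n$, and $W_j=(e^{S_j}-I)/\Theta_j$ has trace norm at most one. The Golden–Thompson inequality $\operatorname{tr}e^{S+X}\le\operatorname{tr}e^Se^X$ gives

$$\log\Theta_j-\log\Theta_{j-1}\le\operatorname{tr}\big[W_{j-1}(e^{X_j}-I)\big]+2/n.$$

By (3.1) for Hilbert–Schmidt operators, this trace has expectation at most $\varepsilon^2\mu+36\varepsilon\alpha_q\le C\varepsilon^2\mu$.

The positive part of $S_j$ has norm at most $\log(2\Theta_j)$. Its expected norm is therefore at most $C(1+\log n+j\varepsilon^2\mu)$. Add over both signs and at most $q$ classes, and divide by $n\varepsilon\mu/2$. ∎

**Lemma 6.** *Let $\eta$ be a centered Hilbert-valued function with $\|\eta\|\le H$, and let $1\le q\le m$ be an integer. Then $\sum_{i=1}^m\eta(z_i)=S'+S''$, where*

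$$(E\|S'\|^4)^{1/2}\le C\big(m\|\|\eta\|^2\|_*+q^2H^2\big),\qquad E\|S''\|^2\le CmH^2q^{1-t}.$$

**Proof.** Let $U_j$ be the sums over consecutive blocks of length $q$, the last possibly shorter. Let $\mathcal F_j$ be generated by the samples in the first $j$ blocks, and put $V_j=E(U_j\mid\mathcal F_{j-2})$. For $j\le k$, (3.1) gives

$$E\langle V_j,V_k\rangle=E\langle V_j,U_k\rangle\le18q^2H^2a_{(k-j+1)q}.$$

Hence $E\|\sum_jV_j\|^2\le CmH^2q^{1-t}$. We put this sum into $S''$.

For $j$ of one parity, the $U_j-V_j$ are martingale differences bounded by $2qH$. Their conditional variances add up to at most $v+Y$, where

$$v=\sum_jE\|U_j\|^2,\qquad Y=\sum_j\big|E(\|U_j\|^2\mid\mathcal F_{j-2})-E\|U_j\|^2\big|.$$

Lemma 2 gives $v\le Cm\|\|\eta\|^2\|_*$, and (3.1) gives $EY\le CmH^2q^{1-t}$.

Put a difference into $S'$ if the cumulative conditional variance, including its own, is at most $2v$. This condition is predictable. The Burkholder–Rosenthal inequality [15] bounds the fourth moment of a Hilbert-valued martingale by a constant times the sum of two quantities: the second moment of its total conditional variance, and the sum of the fourth moments of its differences. Here it gives $C(v^2+q^2H^2v)$.

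The remaining differences go into $S''$. Their sum has second moment at most $E[(v+Y)1_{Y>v}]\le2EY$. ∎

**Lemma 7.** *Under the hypotheses of Theorem 1, every sequence in $\mathcal M(\rho)$ satisfies*

$$E\Big\|f_{\mathbf z,\lambda}-f_\lambda-\frac1m\sum_{i=1}^m\xi_\lambda(z_i)\Big\|_{\rho_X}^2\le C\mathcal R.$$

**Proof.** Let $T_{\mathbf x}=\frac1m\sum_iK_{x_i}\otimes K_{x_i}$ and $b_{\mathbf z}=\frac1m\sum_iy_iK_{x_i}$. The normal equations of (1.1) give

$$f_{\mathbf z,\lambda}=(T_{\mathbf x}^2+\lambda)^{-1}T_{\mathbf x}b_{\mathbf z}=\operatorname{Re}F_{\mathbf z},\qquad F_{\mathbf z}=(T_{\mathbf x}+\mathrm i\mu)^{-1}b_{\mathbf z}.$$

Let $\eta$ be $(y-F(x))\phi(x)$ minus its mean, and let $\bar\eta$ be its sample average. Let $\Delta$ refer to the whole sample. Put

$$D=F_{\mathbf z}-F=(T_{\mathbf x}+\mathrm i\mu)^{-1}\Sigma^{1/2}\bar\eta,\qquad D_0=(T+\mathrm i\mu)^{-1}\Sigma^{1/2}\bar\eta.$$

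We will use $\|f\|_{\rho_X}\le\|\Sigma^{1/2}f\|_K$ and $\tau+\mu\le\sqrt2\,|\tau+\mathrm i\mu|$. Since $y-F=(y-f_\rho)+d$, Lemmas 2 and 1 give

$$E\Big\|\operatorname{Re}D_0-\frac1m\sum_i\xi_\lambda(z_i)\Big\|_{\rho_X}^2\le\frac Cm\||d|^2\ell\|_*\le C\mathcal R.$$

It remains to bound $D-D_0=(T+\mathrm i\mu)^{-1}(T-T_{\mathbf x})D$.

Put $c_1=c_0/4$, $k=\lceil t/c_1\rceil$ and $\Omega=\{\Sigma\preceq8k(T_{\mathbf x}+\mu)\}$. For $m\ge2k$, take $k$ blocks of length $n=\lfloor m/(2k)\rfloor$, separated by gaps of length $n$. The event $\Omega$ holds if the operator of Lemma 5 has norm at most $\frac12$ on at least one block. By that lemma with $\varepsilon=m^{-c_1}$, each block fails with probability at most $Cm^{-c_1}$. Hence

$$P(\Omega^c)\le(Cm^{-c_1})^k+ka_n\le Cm^{-t}.$$

For $m<2k$ the final bound is trivial. In the same way, $\chi=\min(1,\|\Delta\|)$ satisfies $E\chi\le Cm^{-c_1}$.

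On $\Omega$, both $\Sigma^{1/2}D$ and $\Sigma^{1/2}D_0$ have norm at most $C\|\bar\eta\|_K$. Off $\Omega$, we have $\chi>\frac12$ and $\|D\|_{\rho_X}\le\|F_{\mathbf z}\|_K+M\le2M\mu^{-1/2}$. In all cases,

$$\|D-D_0\|_{\rho_X}\le C\chi\|\bar\eta\|_K+2M\mu^{-1/2}1_{\Omega^c}.$$

By Lemma 1, $\|\eta\|_K^2\le H^2:=C(\mu^{-1}+\mu^{2r-2})$. Apply Lemma 6 with $q=\lceil m^{1/(1+t)+c_1/8}\rceil$, and use $E\chi^2\|S'\|^2\le(E\chi)^{1/2}(E\|S'\|^4)^{1/2}$. Since $t>2t/(1+t)$, we obtain

$$E\|D-D_0\|_{\rho_X}^2\le Cm^{-c}\Big(\frac{\|\ell\|_*+\||d|^2\ell\|_*}m+H^2m^{-2t/(1+t)}\Big).$$

Finally, $m^{-t/(1+t)}\le\mu$ implies

$$\mu^{-1}m^{-2t/(1+t)}\le\mu^{-1/t}/m,\qquad\mu^{2r-2}m^{-2t/(1+t)}\le\mu^{2r}. \tag{3.5}$$

Together with Lemma 1, this proves the claim. ∎

**Proof of Theorem 1.** Let $\bar\xi=\frac1m\sum_i\xi_\lambda(z_i)$ and $A=f_\lambda-f_\rho+\bar\xi$. Since $\xi_\lambda$ is centered,

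$$E\|A\|_{\rho_X}^2=\|f_\lambda-f_\rho\|_{\rho_X}^2+E\|\bar\xi\|_{\rho_X}^2.$$

By (3.5), $m^{-t}\|G_\lambda\|_\infty\le4M^2m^{-t}/\mu\le C\mathcal R$. So Lemmas 2 and 4 give (1.4) with $A$ in place of $f_{\mathbf z,\lambda}-f_\rho$. By Lemma 7, the two mean square norms differ by at most $\delta E\|A\|_{\rho_X}^2+C_\delta\mathcal R$. Rescaling $\delta$ finishes the proof. ∎

## 4. The Learning Rates and Their Exact Constants

Fix $\tau_1\ge\tau_2\ge\dots>0$ with $\sum_j\tau_j<1$. Assume that $N(\tau)=\#\{j:\tau_j>\tau\}$ varies regularly: for some $0<s\le1$,

$$N(v\tau)/N(\tau)\to v^{-s}\quad(\tau\to0)\quad\text{for every }v>0.$$

Fix $\sigma,R>0$ and $M\ge\sigma+R$. Let $\mathcal P$ consist of all $(X,K,\rho)$, together with all sequences in $\mathcal M(\rho)$, such that the positive eigenvalues of $L_K$ are $(\tau_j)$, condition (1.2) holds, and $|y-f_\rho(x)|\le\sigma$. Put

$$\gamma=s+\frac{1-s}t,\qquad\vartheta=\frac{2r}{2r+\gamma},\qquad p=s\mu N(\mu),\qquad\Psi(\mu)=\frac{\Phi(p)}\mu.$$

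Summability gives $p\to0$ as $\mu\to0$. The function $\Psi$ varies regularly with index $-\gamma$. So there is a sequence $\mu_m=m^{-1/(2r+\gamma)+o(1)}$ with

$$R^2\mu_m^{2r}\sim\sigma^2\Psi(\mu_m)/m$$

(see [16, §1.5]). For a function $h$, recall $B(h)$ from (2.1) and define

$$I(h)=\int_0^\infty\Big(\int_{\{v>0:\,h(v)^2/v>b\}}v^{-s}\,dv\Big)^{1-1/t}db,$$

$$P(h)=\min_{v>0}\big(B(h)v^{2r}+I(h)v^{-\gamma}\big)=\Big(\frac{B(h)}{1-\vartheta}\Big)^{1-\vartheta}\Big(\frac{I(h)}\vartheta\Big)^{\vartheta}.$$

Let $h_*(v)=(1-v^{-r})_+$ be Pinsker's filter, for which $B(h_*)=1$. Put $P_*=P(h_*)$.

**Theorem 2.** *Suppose that $2r+s(1-1/t)>1$.*

*(i) Let $\mu\to0$ with $\mu\ge m^{-\kappa}$ for some $\kappa<t/(t+1)$. If $r\le2$, then*

$$\sup_{\mathcal P}E\|f_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}^2\sim B(h_0)R^2\mu^{2r}+I(h_0)\frac{\sigma^2\Psi(\mu)}m. \tag{4.1}$$

*The best such choice of $\mu$ gives $(P(h_0)+o(1))R^2\mu_m^{2r}$. If $r>2$, the same statements hold with $(r,R)$ replaced by $(2,R\tau_1^{r-2})$.*

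*(ii) With the infimum taken over all estimators, which may use $K$ and $\rho_X$,*

$$\inf_{\hat f}\sup_{\mathcal P}E\|\hat f-f_\rho\|_{\rho_X}^2\sim P_*R^2\mu_m^{2r}. \tag{4.2}$$

*For each $\delta>0$ there are finitely many constants $\beta_i>0$ and $e_i\in\mathbb R$, with $\sum_ie_i=1$, such that $\sum_ie_if_{\mathbf z,\beta_i\mu_m^2}$ has worst-case risk at most $(P_*+\delta)R^2\mu_m^{2r}$ for large $m$.*

**Proof.** The hypothesis says that $2r+\gamma>1+1/t$. Hence constant multiples of $\mu_m$ lie in the range of Theorem 1 for large $m$. It also implies $2r+s>1$, so

$$\mu^{2r-1}/N(\mu)\to0. \tag{4.3}$$

*Step 1: upper bounds for filters.* Put $v_j=\tau_j/\mu$, and let the measure $\Gamma_\mu$ place mass $\tau_j/p$ at each $v_j$. Regular variation gives $\Gamma_\mu\to\Gamma(dv)=v^{-s}dv$ vaguely on $(0,\infty)$.

For bounded $w\ge0$, write $w(v_j)=\int_0^\infty1_{w(v_j)>b}\,db$. Subadditivity, (1.3) and $\sum_j\tau_j\varphi_j^2\le1$ give

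$$\Big\|\frac1\mu\sum_jw(v_j)\tau_j\varphi_j^2\Big\|_*\le\frac1\mu\int_0^\infty\Phi\Big(\sum_{w(v_j)>b}\tau_j\Big)db=\Psi(\mu)\int_0^\infty\Gamma_\mu(w>b)^{1-1/t}db. \tag{4.4}$$

First take $w(v)=1/(1+v)$. For each $\varepsilon>0$ we have $\sum_{\tau_j<\tau}\tau_j\le C_\varepsilon\tau^{(1-s-\varepsilon)_+}$. Hence $\|\ell\|_*\le C_\varepsilon\mu^{-\gamma-\varepsilon}$. Since $\gamma\ge1/t$, it follows that $\mathcal R=o(\mu^{2r}+\Psi(\mu)/m)$ uniformly on $\mathcal P$.

Next take $w(v)=h(v)^2/v$, where $h$ is continuous and $|h(v)|\le C\min(1,v^2)$. The set $\{w>b\}$ lies in $[b/C,C/b]$ and is empty for $b>C$. Potter's bound [16, §1.5] gives $N(v\mu)\le Cv^{-2}N(\mu)$ for $v\le1$ and small $\mu$. Summing over dyadic intervals, we get

$$\Gamma_\mu(w>b)\le C/b,\qquad\sum_jh(v_j)^2\le CN(\mu)=o(\Psi(\mu)).$$

By dominated convergence, the last integral in (4.4) tends to $I(h)$.

Now let $\hat f=\sum_ie_if_{\mathbf z,\beta_i\mu^2}$ and $h(v)=\sum_ie_iv^2/(v^2+\beta_i)$. The linear part $\sum_ie_i\xi_{\beta_i\mu^2}(z)$ has squared norm $(y-f_\rho(x))^2\sum_jh(v_j)^2\varphi_j(x)^2$. If $B(h)<\infty$, then (2.1) and Lemmas 2 and 7 give

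$$\sup_{\mathcal P}E\|\hat f-f_\rho\|_{\rho_X}^2\le(1+o(1))\Big(B(h)R^2\mu^{2r}+I(h)\frac{\sigma^2\Psi(\mu)}m\Big). \tag{4.5}$$

This contains the upper bound in (i). For $r>2$, note that (1.2) also holds with $(2,R\tau_1^{r-2})$.

*Step 2: the lower bound in (i).* Let $X=\mathbb N\cup\{\infty\}$ be the one-point compactification. Give $j$ a mass $\pi_j\ge\tau_j$ with $\tau_j/\pi_j\to0$, and put the remaining mass at $\infty$. Set $K(j,j)=\tau_j/\pi_j$ and $K=0$ elsewhere. This is a Mercer kernel with eigenpairs $(\tau_j,\pi_j^{-1/2}1_{\{j\}})$. Finitely many $\pi_j\ge\tau_j$ may be prescribed, provided their total excess over the $\tau_j$ is less than $1-\sum_j\tau_j$.

Take $\pi_j=\tau_j$ for $j\le J$, and $y=f_\rho(x)\pm\sigma$ with equal probabilities. At such $j$ we have $G_\lambda=\sigma^2h_0(v_j)^2/\tau_j$. So (4.4) tends to an equality as $J\to\infty$, and we can arrange $\|G_\lambda\|_*\sim I(h_0)\sigma^2\Psi(\mu)$.

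If $r\le2$, choose a nondegenerate compact interval in $(0,\infty)$ on which $v^{2r}(1-h_0(v))^2\ge B(h_0)-\delta$. It contains $\asymp N(\mu)$ of the $v_j$. Let $g$ have norm $R$, equal coefficients at these indices, and zero coefficients elsewhere. The squared approximation error is then at least $(B(h_0)-\delta)R^2\mu^{2r}$. Also $\|f_\rho\|_\infty\to0$ by (4.3).

If $r>2$, take $g=R\varphi_1$. Then $|f_\rho|\le R$, and the squared approximation error is asymptotic to $R^2\tau_1^{2r-4}\mu^4$.

In both cases $|y|\le M$ for large $m$, and Theorem 1 gives the lower bound. The optimal value follows from the regular variation of $\Psi$.

*Step 3: the upper bound in (ii).* Choose a continuous $h_1$ with $h_*\le h_1\le1$, equal to $h_*$ on $(0,V]$ and to 1 on $[2V,\infty)$. Then $B(h_1)\le1$, and $I(h_1)\to I(h_*)$ as $V\to\infty$ by dominated convergence.

Fix an integer $k\ge r/2$, and define $\psi$ by

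$$1-h_1(v)=\Big(1+\frac{v^2\psi(v)}{v^2+k+1}\Big)\prod_{j=1}^k\frac j{v^2+j}.$$

The function $\psi$ extends continuously to $[0,\infty]$. By partial fractions, the closed span of 1 and the functions $(v^2+\beta)^{-1}$, $\beta>k+1$, is an algebra. By the Stone–Weierstrass theorem it equals $C[0,\infty]$.

Replace $\psi$ by an element of this span within distance $\varepsilon$. The resulting $h$ satisfies $|h-h_1|\le C\varepsilon\min(v^2,v^{-2k})$. So $B(h)\to B(h_1)$ and $I(h)\to I(h_1)$ as $\varepsilon\to0$.

As a function of $v^2$, $1-h$ is rational with simple negative poles. It equals 1 at zero and vanishes at infinity. Hence $h=\sum_ie_iv^2/(v^2+\beta_i)$ with $\sum_ie_i=1$. Apply (4.5) at the best constant multiple of $\mu_m$.

*Step 4: the lower bound in (ii).* We combine Lemma 3 with a prior of Pinsker's type.

On $(1,\infty)$ the function $w(v)=h_*(v)^2/v$ is strictly unimodal and tends to zero at both ends. The continuous function $U(v)=\Gamma(w>w(v))$ therefore carries $\Gamma|_{(1,\infty)}$ to Lebesgue measure on $(0,\infty)$. In particular,

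$$I(h_*)=(1-1/t)\int_1^\infty U^{-1/t}w\,d\Gamma.$$

Fix a small $\delta>0$. Let $\mathcal V=\{\delta\le U\le1/\delta\}$, a compact subset of $(1,\infty)$. Let $I_\delta$ be the last expression with the integral restricted to $\mathcal V$. Put

$$\mathcal J=\{j:v_j\in\mathcal V\},\qquad h_j^*=h_*(v_j),\qquad\varepsilon_j=\frac{\sigma^2}m\Lambda(pU(v_j)).$$

For every positive continuous $\zeta$ on $\mathcal V$, vague convergence gives

$$\sum_{\mathcal J}\varepsilon_j\zeta(v_j)\sim\frac{\sigma^2\Psi(\mu)}m\,(1-1/t)\int_{\mathcal V}U(v)^{-1/t}\frac{\zeta(v)}v\,d\Gamma.$$

We can therefore choose a constant $v_0>0$ such that, for $\mu=v_0\mu_m$,

$$\sum_{\mathcal J}\varepsilon_jh_j^*(1-h_j^*)\sim(1-\delta)R^2\mu^{2r},\qquad\sum_{\mathcal J}\varepsilon_j(h_j^*)^2\sim I_\delta v_0^{-\gamma}R^2\mu_m^{2r}. \tag{4.6}$$

Here $|\mathcal J|\asymp N(\mu)\to\infty$, and $\varepsilon_j\asymp\mu^{2r}/N(\mu)$ uniformly in $j\in\mathcal J$.

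*The inputs.* In Lemma 3, let $\nu$ give the input $j\in\mathcal J$ the mass $\nu_j=(1+\sqrt p)\tau_j$ and the length

$$L_j=\lfloor(1-\delta)\Lambda(pU(v_j))\rfloor.$$

Uniformly in $j$, we have $L_j\to\infty$ and $L_j=o(m)$.

The $\nu$-mass of $\{j\in\mathcal J:U(v_j)<u\}$ is zero for $u\le\delta$. It is at most $(1+o(1))pu$ uniformly for $u>\delta$. Since $L_j>q$ implies $pU(v_j)<(1-\delta)^t(1+t)aq^{-t}$, condition (3.3) holds for large $m$.

As $|\nu|=O(p)$, the resulting marginal masses satisfy $\pi_j\ge\tau_j$ and $\pi_j\sim\nu_j$. Support the filler outside $\mathcal J$, with $y=0$, so as to complete a model of Step 2.

*The outputs.* Let the $\eta_j$ be independent with a common smooth, compactly supported density of mean 0, variance 1 and Fisher information at most $1+\delta$. A rescaled smooth cutoff of the normal density will do. Put

$$\theta_j=\Big(\frac{\varepsilon_jh_j^*}{1-h_j^*}\Big)^{1/2}\eta_j,\qquad f_\theta=\sum_{\mathcal J}\theta_j\varphi_j.$$

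By (4.3), the supremum $b_m$ of $\|f_\theta\|_\infty$ over the support of this prior tends to zero. Give each mark with input $j$ an independent label $\pm(\sigma-b_m)$ with mean $f_\theta(j)$. Then $f_\rho=f_\theta$ and $|y-f_\rho(x)|\le\sigma$. Neither $K$ nor $\rho_X$ depends on $\theta$.

Since $v_j^{-r}=1-h_j^*$, (4.6) gives $E\sum_{\mathcal J}\theta_j^2\tau_j^{-2r}\to(1-\delta)R^2$. The summands are independent and $O(1/|\mathcal J|)$. By Chebyshev's inequality, the model belongs to $\mathcal P$ with prior probability tending to one.

*The information.* Reveal to the estimator the fillers and all marks that cover any of the times $1,\dots,m$. Only the labels of these marks depend on $\theta$. The expected number of such marks with input $j$ is $(m+L_j-1)\nu_j/L_j$. So the Fisher information for $\theta_j$ is

$$\frac{(m+L_j-1)\nu_j}{L_j\pi_j\big((\sigma-b_m)^2-f_\theta(j)^2\big)}=\frac{1+o(1)}{(1-\delta)\varepsilon_j}$$

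uniformly in $j$ and $\theta$.

The van Trees inequality [17] says that the Bayes mean square error is at least the reciprocal of the sum of the expected Fisher information and the information of the prior. Applying it conditionally on the other coordinates, we get for any estimator

$$E(\hat\theta_j-\theta_j)^2\ge\Big(\frac{1+o(1)}{(1-\delta)\varepsilon_j}+\frac{(1+\delta)(1-h_j^*)}{\varepsilon_jh_j^*}\Big)^{-1}\ge(1-\delta-o(1))\,\varepsilon_jh_j^*.$$

Given $\hat f$, let $\hat\theta_j$ be $\langle\hat f,\varphi_j\rangle_{\rho_X}$ projected onto the convex hull of the support of $\theta_j$. Then $\sum_{\mathcal J}(\hat\theta_j-\theta_j)^2$ is at most $\|\hat f-f_\theta\|_{\rho_X}^2$, and it is always $O(\mu^{2r})$. Parameters outside $\mathcal P$ thus contribute $o(\mu^{2r})$ to its Bayes risk. Adding the two relations in (4.6), we conclude that

$$\liminf_{m\to\infty}\ \inf_{\hat f}\sup_{\mathcal P}\frac{E\|\hat f-f_\rho\|_{\rho_X}^2}{R^2\mu_m^{2r}}\ge(1-\delta)\min_{v>0}\big((1-\delta)v^{2r}+I_\delta v^{-\gamma}\big).$$

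As $\delta\to0$, the right side tends to $P_*$. ∎
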